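# A Proof by Restriction that Detecting Unfair Outliers is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi test the output of an outlier detector by asking whether some set of binary protected status variables (PSVs) covers every outlier and at most α normal points. Their main theorem is that this problem, α-VOD, is **NP**-complete. Their proof, like the shorter one known for the equivalent Red-Blue Set Cover problem, adds private normal points that count the chosen variables. We give a proof with no such device. When the data set has one point for each pair of PSVs, the output of a detector is a graph, and α-VOD is the Clique problem for that graph. One observation proves both directions of the reduction. It also shows that the problem is hard on data sets determined by the number of PSVs alone.

## 1 Introduction & Motivation

An outlier detection (OD) algorithm splits a data set into outliers and normal points. If the points are people, and protected attributes nearly suffice to reproduce the split, there is reason to suspect unfairness. Davidson and Ravi [7] turn this suspicion into the α-valid outlier description (α-VOD) problem: is some disjunction of PSVs true of all the outliers and of at most α normal points? Their main result [7, Theorem 3] is that α-VOD is **NP**-complete. The proof reduces from Set Cover, using a private normal point for each set, a block of padding points and one extra PSV.

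With outliers colored blue and normal points red, α-VOD is the decision version of the Red-Blue Set Cover problem of Carr, Doddi, Konjevod and Marathe [5]. The simplest earlier hardness proof that we know comes from that literature: give every set of a Set Cover instance its own new red element, so that the covered red elements count the chosen sets (see [5] and the accounts in [1, 4]). Abidha and Ashok [1] use this device with Vertex Cover, and Angluin and Laird [2] used it earlier for a related learning problem. Ashok, Kolay and Saurabh [3] give a clique-based reduction for a parameterized variant, with red elements for the vertices and $\binom{k}{2}$ new blue elements. None of these results is used below.

| Person | PSVs equal to 1 | Output of the detector |
|---|---|---|
| 1 | $a, b$ | normal |
| 2 | $a, c$ | normal |
| 3 | $b, c$ | normal |
| 4 | $c, d$ | normal |
| 5 | $a, d$ | outlier |
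| 6 | $b, d$ | outlier |

**Table 1.** One person for each pair of four PSVs.

**A Motivating Example.** In Table 1, read the normal points as the edges of a graph on $\{a,b,c,d\}$. The outliers are then its non-edges. Choosing $d$ covers both outliers and just one normal point. This choice succeeds because the PSVs that were *not* chosen form a triangle.

**Core Idea and What Is Simplified.** We look at the points that are left uncovered. The Set Cover proof needs two families of points, built by different rules: one expresses the covering condition, and the other is added to measure the solution. Here there is one family, the pairs of vertices, and the input graph only labels them. The uncovered pairs show at once whether the unchosen vertices form a clique and how large it is. Thus the proof needs no private points, no padding and no extra PSV. It is a proof by *restriction* in the sense of Garey and Johnson [8], and it starts from Clique, which precedes both Vertex Cover and Set Cover in Karp's chain of reductions [9].

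The ingredients are classical. The correspondence between cliques and covers of the non-edges is Karp's [9], and recognizing a $k$-clique by its $\binom{k}{2}$ edges is standard (see e.g. [3, 8]). Our contribution is to notice that the edges themselves can serve as the normal points. We are not aware of an earlier proof that does this.

**Organization.** Section 2 fixes notation. Section 3 proves the theorem and then derives some variants. Section 4 discusses the scope of the simplification.

## 2 Notation and Definitions

### 2.1 Points and Covers

As in [7], $\mathbb{P}$ is a set of binary PSVs, and the data set is partitioned into the outliers $\mathbb{O}$ and the normal points $\mathbb{N}$. We describe a point by the set of PSVs that equal 1 on it. Different points may have the same description.

**Definition 2.1 (Cover).** *A set $P' \subseteq \mathbb{P}$ **covers** a point if it meets the description of that point. It covers a set of points if it covers each of them.*

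**Definition 2.2 (All-pairs data set).** *The **all-pairs data set** on $\mathbb{P}$ consists of one point for each two-element subset of $\mathbb{P}$, described by that subset.*

### 2.2 The Clique Problem

**Clique**

Given: A simple graph $G=(V,E)$ and an integer $k$.

Question: Does $G$ have at least $k$ pairwise adjacent vertices?

The only outside fact we need is that Clique is **NP**-hard [9]. For completeness, here is Karp's derivation from the **NP**-hardness of CNF satisfiability [6]. Given $k$ clauses, take the literal occurrences as vertices, and join two when they lie in different clauses and are not complementary. A $k$-clique is a consistent choice of one literal from every clause, and such a choice exists iff the formula is satisfiable.

We assume throughout that $k \ge 2$, that $|E| \ge \binom{k}{2}$, and that $G$ is not complete. All other instances can be answered by inspection, so the problem remains **NP**-hard.

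## 3 Complexity of Unfairness Detection

### 3.1 Overview

Section 3.2 contains the entire proof of the main theorem. Sections 3.3 and 3.4 are supplements. They treat the setting $\alpha = |\mathbb{O}|$ and the version in which some outliers may be ignored.

### 3.2 Complexity of α-VOD-Unfairness

**α-VOD**

Given: PSVs $\mathbb{P}$, outliers $\mathbb{O}$, normal points $\mathbb{N}$, and an integer $\alpha \le |\mathbb{N}|$.

Question: Does some $P' \subseteq \mathbb{P}$ cover $\mathbb{O}$ while covering at most $\alpha$ points of $\mathbb{N}$?

**Theorem 1.** *α-VOD is **NP**-complete, even on all-pairs data sets.*

**Proof:** A proposed $P'$ can be checked in one pass over the points, so the problem is in **NP**. Given a Clique instance $(G,k)$, put

$$\mathbb{P}=V,\qquad \mathbb{N}=E,\qquad \mathbb{O}=\binom{V}{2}\setminus E,\qquad \alpha=|E|-\binom{k}{2}.$$

This takes polynomial time. For any $K\subseteq V$, the points left uncovered by $P'=V\setminus K$ are exactly the pairs inside $K$. Hence $P'$ covers $\mathbb{O}$ iff $K$ is a clique. In that case $P'$ covers $|E|-\binom{|K|}{2}$ normal points, which is at most $\alpha$ iff $|K|\ge k$. So the solutions are precisely the complements of the cliques with at least $k$ vertices. ■

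Two PSVs per point is the smallest number for which hardness can hold, unless **P** = **NP**. Indeed, suppose that every description has at most one PSV. An outlier with an empty description cannot be covered. If there is no such outlier, all the PSVs that occur in outliers must be chosen, and it suffices to test that one set.

### 3.3 The Setting α = |𝕆|

The instances constructed in [7] have fewer outliers than normal points, although the theorem there does not require it. Several experiments in [7] also use the particular threshold $\alpha=|\mathbb{O}|$. One routine padding step imposes both conditions, now on general data sets.

**Corollary 2.** *α-VOD is **NP**-complete on instances with $1\le \alpha=|\mathbb{O}|<|\mathbb{N}|$.*

**Proof:** Take an instance from the proof of Theorem 1, with threshold $a$, with $t$ outliers and with $r$ normal points. The assumptions of Section 2.2 give $t\ge1$ and $0\le a<r$. Add $a$ outliers and $t$ normal points on which every PSV equals 1, and set $\alpha=a+t$.

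Any cover of the original outliers is nonempty, so it covers all the new points. Its count of covered normal points therefore rises by exactly $t$, as does the threshold, and the solutions are unchanged. The new instance has $\alpha=|\mathbb{O}|=a+t<r+t=|\mathbb{N}|$. ■

### 3.4 Complexity of (α, β)-VOD-Unfairness

**(α, β)-VOD**

Given: PSVs $\mathbb{P}$, outliers $\mathbb{O}$, normal points $\mathbb{N}$, and positive integers $\alpha$ and $\beta$.

Question: Does some $P'\subseteq\mathbb{P}$ cover all but at most $\beta$ outliers while covering at most $\alpha$ normal points?

The next statement recovers [7, Theorem 4].

**Corollary 3.** *(α, β)-VOD is **NP**-complete, and remains so for each fixed $\beta\ge1$.*

**Proof:** Membership in **NP** is checked as before. To an instance from Corollary 2, add $\beta$ outliers on which every PSV equals 0. These can never be covered, so $P'$ misses at most $\beta$ outliers iff it covers all the original ones. The condition on normal points is unchanged. ■

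## 4 Conclusions & Limitations

On all-pairs data sets, the normal points form a graph, and the covers of the outliers are the complements of its cliques. This proves the main theorem of [7] in full. It also shows that the hard instance can be carried entirely by the detector's output and the threshold. In the Set Cover reductions, by contrast, it is written into the protected attributes of the points.

The proof is much shorter than the one in [7]. The private-element argument for Red-Blue Set Cover can also be written in a few lines, so the gain over it is modest, and lies in structure rather than length: the auxiliary family of points disappears, at the price of counting the pairs in a set.

Like the original theorem, ours is a worst-case statement in which the number of binary PSVs is part of the input. With $m$ PSVs one can always try all $2^m$ subsets, so it gives no evidence of hardness when $m$ is small.
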